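# Statistics of quantum transport in non-ideal chaotic cavities of all ten symmetry classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-energy transport, within random matrix theory, through chaotic cavities with $N\ge2$ channels. Every channel may carry a tunnel barrier of non-zero transparency that respects the symmetry of the cavity. For all ten symmetry classes and every topological sector, we expand the average of any polynomial in the scattering matrix to all orders in the barrier reflection. In the seven non-chiral classes, which include the four superconducting ones, we sum this series. The result is a finite sum of integrals whose dimensions are bounded in terms of the degree of the observable alone. We obtain the average conductance in these seven classes, its variance and the average shot-noise in classes A, C and D, and the exact dependence on the topological invariant in classes D and DIII. For class A with identical barriers we prove a conjectured polynomial form of the hook moments.

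## I. Introduction

Phase-coherent transport through a cavity with chaotic dynamics is governed by symmetry, and random matrix theory (RMT) describes it by drawing the scattering matrix $S$ from an invariant ensemble [1]. There are ten such ensembles [2]. Three are the Wigner–Dyson classes AI, A and AII. Four describe superconducting cavities (D, DIII, C, CI), and three have chiral symmetry (BDI, AIII, CII).

In a suitable basis, $S$ is a unitary element of the real vector space $V$ listed in Table I. The number of channels is $N\ge 2$. The matrices have size $2N$ in classes AII and DIII, and also in the quaternion classes, where we use the complex representation. In these cases $\operatorname{tr}$ is half the usual trace and degenerate pairs of eigenvalues are counted once. In all cases $\det=\exp\operatorname{tr}\log$.

For two leads with $N_1+N_2=N$ channels, let $t$ be the transmission block of $S$ and $T=tt^\dagger$. The conductance is $G=\operatorname{tr}T$ and the shot-noise is $P=\operatorname{tr}T(1-T)$. In the superconducting classes $G$ is the thermal conductance.

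With ideal leads $S=-U$, where $U$ is uniformly distributed on a connected component of the unitary matrices in $V$. In classes D and DIII there are two components, labeled by $Q=\operatorname{Det}S=\pm1$. Here $\operatorname{Det}$ is the determinant in class D and the Pfaffian in class DIII. In the chiral classes the components are labeled by the signature of $U$. Transport with ideal leads is well understood [3,4].

Barriers are described by their reflection matrix $Z\in V$, with $\|Z\|<1$. Summing over multiple reflections gives
$$S=Z-(1-ZZ^\dagger)^{1/2}\,W\,(1-Z^\dagger Z)^{1/2},\qquad W=U(1-Z^\dagger U)^{-1}.\tag{1}$$
The law of $S$ is the Poisson kernel [5] or its analogue in the other classes [6]. We write $\gamma=ZZ^\dagger$, with eigenvalues $\gamma_i=1-\Gamma_i$, where the $\Gamma_i$ are the tunneling probabilities.

Most results on (1) concern the Wigner–Dyson classes; see Ref. [7] for a review. They include large-$N$ expansions [8] and exact low-order correlators from supersymmetry [9]. Vidal and Kanzieper [10] found the joint density of reflection eigenvalues in class A with one non-ideal lead. From it, Rodríguez-Pérez, Marino, Novaes and Vivo [11] derived a series in $\gamma$ for all Schur moments. They evaluated $\langle G\rangle$, $\operatorname{var}G$ and $\langle P\rangle$ to second order, and left open the cases of two non-ideal leads and of other symmetry classes.

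The joint density for one non-ideal lead was later extended to classes AI and AII [12] and to classes C and D [13]. Semiclassical series were found for one barrier [14] and for two [15,16], with higher moments restricted to class A and to a single or a common reflectivity. In superconducting cavities, the dependence on $Q$ has been studied for the conductance of ideal contacts [17] and for time delays behind a barrier [18].

We extend the series of Ref. [11] to all ten classes, to arbitrary $Z$, and to every polynomial in the entries of $S$ and their conjugates (Theorem 1). Any number of non-ideal leads is allowed, and so are direct processes. We then sum the series in the non-chiral classes (Theorem 2). Our main interest lies outside the Wigner–Dyson classes, where we know of no earlier formula for general moments with barriers in more than one lead. The Wigner–Dyson classes need no separate argument, and we keep them because they contain the setting of Ref. [11].

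Several ingredients are borrowed. We use the Faraut–Korányi expansion [19] and Zhang's work on its real forms [20,21]. The selection of partitions by their vanishing contents appears in the semiclassical matrix models of Refs. [14,15]. Our integration weight is of Dotsenko–Fateev type [22]. We treat it by integration by parts, in the spirit of Kaneko [23], using the deformed Calogero–Sutherland operators of Sergeev and Veselov [24].

**Table I.** The symmetry classes. The last two columns are explained in Sec. II. In the non-chiral classes we set $c=\theta(N-1)+1-b$.

| Class | $V$ | $\theta$ | $b$ | $(u,v)$ | $\hat\nu$ |
|---|---|---|---|---|---|
| AI | complex symmetric | $1/2$ | $0$ | $(1,\theta)$ | $(\nu,\nu)$ |
| A | complex | $1$ | $0$ | $(1,\theta)$ | $(\nu,\nu)$ |
| AII | complex self-dual | $2$ | $0$ | $(1,\theta)$ | $(\nu,\nu)$ |
| D | real | $1/2$ | $1/2$ | $(1/2,1/2)$ | $2\nu$ |
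| DIII | real antisymmetric | $1$ | $1/2$ | $(1/2,1)$ | $2\nu$ |
| C | quaternion | $2$ | $-1$ | $(1,1)$ | $\nu\cup\nu$ |
| CI | anti-Hermitian quaternion | $1$ | $-1/2$ | $(1,1/2)$ | $\nu\cup\nu$ |
| BDI, AIII, CII | Hermitian over $\mathbb R,\mathbb C,\mathbb H$ | $1/2,\,1,\,2$ | – | $(1/2,\theta/2)$ | – |

## II. The $\gamma$-expansion to all orders

### Jack polynomials

The box $(i,j)$ of a partition $\nu$ has content $\chi=j-1-\theta(i-1)$. We write $(a)_\nu=\prod_{\square\in\nu}(a+\chi)$, and $\ell(\nu)$ for the number of parts. Let $K_\nu$ be the Jack polynomials with parameter $1/\theta$, normalized by $\sum_\nu K_\nu(\gamma)=e^{\operatorname{tr}\gamma}$. They vanish for $\ell(\nu)>N$, and they are eigenfunctions of
$$\mathcal C=\frac12\sum_i\gamma_i^2\partial_i^2+\theta\sum_{i\ne j}\frac{\gamma_i\gamma_j}{\gamma_i-\gamma_j}\partial_i\tag{2}$$
with eigenvalue $\sum_{\square\in\nu}\chi$ [25]. The simplest Pieri rule reads
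$$\operatorname{tr}\gamma\;K_\lambda=\sum_\nu\binom\nu\lambda K_\nu,\tag{3}$$
where $\nu/\lambda$ is a single box.

Let $\mathcal E$ be the Euler operator, which multiplies a homogeneous polynomial by its degree. We have $\operatorname{tr}\gamma\,e^{\operatorname{tr}\gamma}=\mathcal Ee^{\operatorname{tr}\gamma}$ and $[\mathcal C,\operatorname{tr}\gamma]e^{\operatorname{tr}\gamma}=\operatorname{tr}\gamma^2\,e^{\operatorname{tr}\gamma}=2\mathcal Ce^{\operatorname{tr}\gamma}$. Comparing coefficients of $K_\nu$ gives, for any number $c$,
$$\sum_\lambda\binom\nu\lambda\big(c+\chi(\nu/\lambda)\big)=\kappa_\nu(c):=\sum_{\square\in\nu}(c+2\chi).\tag{4}$$
Since
$$\kappa_\nu(c)=\sum_i\nu_i(\nu_i-1)+\big(c-\theta(N-1)\big)|\nu|+\theta\sum_i\nu_i(N+1-2i),$$
this number is positive when $c>\theta(N-1)$ and $1\le\ell(\nu)\le N$.

### Polynomials on $V$

Put $(U|Z)=2\operatorname{Re}\operatorname{tr}UZ^\dagger$. A polynomial $f$ on $V$ defines a differential operator in $Z$ through $f(\partial)e^{(U|Z)}=f(U)e^{(U|Z)}$.

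Up to a constant unitary factor, the complexification of $V$ is a space of general, symmetric or antisymmetric complex matrices. In the Wigner–Dyson classes it consists of two copies of such a space. Polynomials split into irreducible subspaces $\mathcal P_\mu$ under the maps $W\mapsto AWB$, with $B=A^T$ in the symmetric and antisymmetric cases.

The *type* $\mu$ is a partition, or a pair of partitions when there are two copies. The space $\mathcal P_\mu$ is generated by $\prod_iM_i^{\mu_i-\mu_{i+1}}$, where the $M_i$ are the leading principal minors or sub-Pfaffians. Different types are orthogonal for the pairing $f(\partial)\bar g(0)$ [19]. Define
$$[s]_\mu=\prod_{(i,j)\in\mu}\big(s+u(j-1)-v(i-1)\big)=\tau_\mu s^{d(\mu)}+O(s^{d(\mu)+1}),\tag{5}$$
where the product covers both members of a pair. Thus $\tau_\mu$ is the product of the factors that are non-zero at $s=0$. The number $d(\mu)$ of vanishing factors will be called the *rank*.

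We use two published facts.

**(i)** Let $E_\mu(U,Z)$ be the $\mathcal P_\mu$-component of $e^{(U|Z)}$ as a function of $U$. As a function of $Z$ it lies in $\overline{\mathcal P_\mu}$. The Faraut–Korányi expansion [19] is the power series identity
$$h(U,Z)^{-s}=\sum_\mu[s]_\mu E_\mu(U,Z),\qquad h(U,Z)=|\det(1-Z^\dagger U)|^2.\tag{6}$$

**(ii)** In the non-chiral classes, $K_\nu(ZZ^\dagger)$ has the type $\hat\nu$ given in Table I [19,20]. Here $2\nu$ doubles each part and $\nu\cup\nu$ repeats each part. In classes D and DIII, $\operatorname{Det}Z\,K_\nu(ZZ^\dagger)$ therefore has type $\hat\nu+1^N$.

### Averaging over the cavity

We need $B_\lambda(Z)=\langle E_\lambda(U,Z)\rangle$. These averages underlie the hypergeometric formulas of Ref. [21]; we derive them to fix the constants. Consider a non-chiral class and let $B=\langle e^{(U|Z)}\rangle$.

The function $B$ is invariant under the rotations of $V$ that preserve the law of $U$. These bring $Z$ to diagonal form with real amplitudes $\rho_i$, multiplied by $i\sigma_y$ in classes DIII and CI. Then $\gamma_i=\rho_i^2$.

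Let $W_{(ij)}$ be the part of $W$ in the channel positions $(i,j)$ and $(j,i)$. For $i\neq j$, these matrices make up the root spaces of the restricted roots $\rho_i\pm\rho_j$, each of dimension $2\theta$. For $i=j$ they consist of the direction $\rho_i$ and the root space of $2\rho_i$, of dimension $1-2b$. On the root space of $\alpha$, the Hessian of an invariant function $B$ is the scalar $\alpha(\nabla B)/\alpha(\rho)$. Hence the operator $\Delta_{ij}=f(\partial)$ associated with $f=\operatorname{tr}W_{(ij)}W_{(ij)}^\dagger$ acts on invariant functions as
$$\Delta_{ii}=\gamma_i\partial_i^2+(1-b)\partial_i,\qquad\Delta_{ij}=2\theta\,\frac{\gamma_i\partial_i-\gamma_j\partial_j}{\gamma_i-\gamma_j},\tag{7}$$
where $\partial_i=\partial/\partial\gamma_i$.

The rows and columns of $U$ are normalized, so $(\Delta_{ii}+\frac12\sum_{j\ne i}\Delta_{ij})B=B$. Multiplying by $\gamma_i$ and summing gives $(2\mathcal C+c\,\mathcal E)B=\operatorname{tr}\gamma\;B$.

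By invariance, $B=B^+(\gamma)+\operatorname{Det}Z\,B^-(\gamma)$ with symmetric power series $B^\pm$. The second term occurs only in classes D and DIII. The series $B^+$ solves the last equation, and by (7) the series $B^-$ solves it with $c+1$ in place of $c$. By (3), (4) and $\kappa_\nu>0$, the solutions are unique up to a factor:
$$B^+=\sum_\nu \frac{K_\nu}{(c)_\nu},\qquad B^-=B^-(0)\sum_\nu \frac{K_\nu}{(c+1)_\nu}.$$

To find $B^-(0)$, put $s=-1/2$ in (6). The term of degree $N$ in $\det(1-Z^\dagger U)$ is $Q\operatorname{Det}Z$, while $[-1/2]_{1^N}=(-1)^N(c)_{1^N}$. Using (ii), we conclude that the only non-zero averages are
$$B_{\hat\nu}=\frac{K_\nu(\gamma)}{(c)_\nu},\qquad B_{\hat\nu+1^N}=(-1)^NQ\operatorname{Det}Z\,\frac{K_\nu(\gamma)}{(c)_{1^N}(c+1)_\nu},\tag{8}$$
the second in classes D and DIII only.

In the chiral classes $E_\nu(U,Z)=K_\nu(2UZ)$. The mean value property of zonal polynomials [19] gives
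$$B_\nu=\frac{K_\nu(U)}{K_\nu(1^N)}\,K_\nu(2Z).\tag{9}$$
The eigenvalues of $U$ are $\pm1$, so $K_\nu(U)$ is a number fixed by the topological sector.

### The series

From $1-(Z+\xi)^\dagger U=(1-\xi^\dagger W)(1-Z^\dagger U)$ we get $h(U,Z+\xi)=h(U,Z)h(W,\xi)$. Let $f\in\mathcal P_\mu$. At $\xi=0$ we have $f(\partial_\xi)E_\lambda(W,\xi)=\delta_{\lambda\mu}f(W)$. Hence (6) yields the Cayley-type identity
$$[s]_\mu\,f(W)\,h(U,Z)^{-s}=\sum_\lambda[s]_\lambda\,f(\partial)E_\lambda(U,Z).\tag{10}$$

This is an identity of power series in $U,Z\in V$, with coefficients polynomial in $s$. Project it onto $\mathcal P_\lambda$ in the variable $U$. The left side is divisible by $s^{d(\mu)}$, so
$$f(\partial)E_\lambda=0\quad\text{and}\quad f(\partial)B_\lambda=0\qquad\text{if }d(\lambda)<d(\mu).\tag{11}$$

Now average (10) over $U$ and take the coefficient of $s^{d(\mu)}$. This gives the Taylor series of $\langle f(W)\rangle$ in $Z$. The series converges, because replacing $Z$ by $\zeta Z$ in $W$ produces a function of $\zeta$ that is analytic for $|\zeta|<1/\|Z\|$. We have proved the following result.

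**Theorem 1.** *In each of the ten classes and each topological sector, for $Z\in V$ with $\|Z\|<1$ and $f\in\mathcal P_\mu$,*
$$\langle f(W)\rangle=\sum_{\lambda:\;d(\lambda)=d(\mu)}\frac{\tau_\lambda}{\tau_\mu}\,f(\partial)B_\lambda(Z),\tag{12}$$
*with $B_\lambda$ given by (8) or (9). The series converges when its terms are grouped by degree.*

By (1), any polynomial in $S$ and $\bar S$ is a polynomial $F(W)$ on $V$. It is the finite sum of its components $F(\partial_\xi)E_\mu(W,\xi)|_{\xi=0}$, and (12) applies to each. The coefficients of $F$ depend on $Z$, but are held fixed in the differentiation.

## III. Computing observables in closed form

From now on the class is non-chiral. The series (12) has a *regular* branch, $\lambda=\hat\nu$. In classes D and DIII it also has a *topological* branch, $\lambda=\hat\nu+1^N$. Set
$$(a,a',\bar c)=(0,\,b,\,c)\quad\text{or}\quad(\tfrac12,\,1,\,c+1),$$
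respectively. By Table I, $[s]_\lambda=(s+a)_\nu(s+a')_\nu$, with an extra factor $(s)_{1^N}$ on the topological branch.

Let $\tau'_\nu$ be the product of the non-zero factors of $(a)_\nu(a')_\nu$. Then $\tau_\lambda B_\lambda$ equals $I_\nu K_\nu(\gamma)$ on the regular branch and $-Q\operatorname{Det}Z\,I_\nu K_\nu(\gamma)$ on the topological one, where
$$I_\nu=I_\emptyset\frac{\tau'_\nu}{(\bar c)_\nu},\qquad I_\emptyset=1\quad\text{or}\quad I_\emptyset=\frac{\theta^{N-1}(N-1)!}{(c)_{1^N}}.\tag{13}$$

A *configuration* is a pair $(m,n)$ of non-negative integers such that $p_0=\theta m-n$ equals $a$ or $a'$. Its *corner* is the box $(m+1,n+1)$. The corners are exactly the boxes where $(a+\chi)(a'+\chi)=0$.

The configurations form the increasing chains listed in Table II. The type $\lambda$ has rank $d$ exactly when $\nu$ contains the corners of all earlier configurations, but not that of configuration $d$. We then also say that $\nu$ has rank $d$.

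**Table II.** Configurations, with $\delta=a+a'-2p_0$ and a normalization factor $\eta$. The regular branches start at $d=0$ and the topological ones at $d=1$.

| Branch | $(m,n)$ | $\delta$ | $\eta$ |
|---|---|---|---|
| AI ($d$ even) | $(d,d/2)$ | $0$ | $1$ |
| A ($d$ even) | $(d/2,d/2)$ | $0$ | $1$ |
| AII ($d$ even) | $(d/2,d)$ | $0$ | $2^{-n}$ |
| D, regular | $(d,\lfloor d/2\rfloor)$ | $(-1)^d/2$ | $(-1)^n$ |
| D, topological | $(d,\lfloor(d-1)/2\rfloor)$ | $-(-1)^d/2$ | $(-1)^n$ |
| DIII, regular | $(d,d)$ | $1/2$ | $\pi^{-n}$ |
| DIII, topological | $(d,d-1)$ | $-1/2$ | $(-\pi)^{-n}$ |
| C | $(\lfloor d/2\rfloor,d)$ | $-(-1)^d$ | $(-1)^{m+n}2^{-n}$ |
| CI | $(d,d)$ | $-1/2$ | $(-\pi)^{-n}$ |

To configuration $d$ we attach $m$ particles $y_j\in[0,1]$ of charge $\theta$, and $n$ particles $x_i\in(-\infty,0]$ of charge $-1$. Denote the positions collectively by $z_k$ and the charges by $e_k$. Define $d\omega_d=\eta\,w\,dz/(m!\,n!)$, where
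$$w=\prod_{k<l}|z_k-z_l|^{2e_ke_l/\theta}\prod_k\Big[|z_k|^{\theta-1+\delta}(1-z_k)^{\theta N-2b}\Big]^{e_k/\theta}.\tag{14}$$
The barriers enter through
$$\Pi=\prod_k\det(1-z_k\gamma)^{-e_k}=\exp\sum_{j\ge1}\frac{p_j\operatorname{tr}\gamma^j}{j}=\sum_\nu q_\nu K_\nu(\gamma),\tag{15}$$
where $p_j=\sum_ke_kz_k^j$. This defines $q_\nu$ as a polynomial in the $p_j$; it is a super-Jack polynomial [24].

We record three properties of $q_\nu$ for $\ell(\nu)\le N$.

* It has degree at most $N$ in each $x_i$, because $\Pi$ does.
* It satisfies $\partial q_\nu/\partial p_1=\sum_\lambda\binom\nu\lambda q_\lambda$, by (3).
* It vanishes on any configuration whose corner lies in $\nu$. Indeed, by the Pieri rules [25], each factor $\det(1-x\gamma)$ adds a vertical strip and each factor $\det(1-y\gamma)^{-\theta}$ adds a horizontal strip. Adding $n$ vertical and then $m$ horizontal strips never reaches the box $(m+1,n+1)$.

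The series will be summed by the generalized Selberg integral
$$\int q_\nu\,d\omega_d=I_\nu\qquad(\nu\text{ of rank }d,\ \ell(\nu)\le N),\tag{16}$$
which we now prove in four steps.

### Convergence

For a non-empty set $A$ of particles with total charge $e(A)$, put
$$\Lambda(A)=e(A)\big(e(A)+\delta\big)/\theta.$$
Charges are multiples of $\min(\theta,1)$ and $|\delta|\le\min(\theta,1)$, so $\Lambda\ge0$.

Call $A$ *marginal* if $\Lambda(A)=0$. This happens exactly when the remaining particles have charge $a$ or $a'$, that is, when they form an earlier configuration. Call $A$ *minimal* if they form the immediately preceding one. If $\nu$ has rank $d$, then $q_\nu$ vanishes whenever a marginal set is placed at the origin.

Divide the domain into sectors in which, after relabeling,
$$|z_1|\le\dots\le|z_J|\le1\le|z_{J+1}|\le\cdots.$$
Put $A_j=\{1,\dots,j\}$, $r_j=|z_j/z_{j+1}|$ for $j<J$, and $r_J=|z_J|$.

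Replacing $|z_k-z_l|$ by $\max(|z_k|,|z_l|)$ can only increase $w$. For like particles the distance is smaller than this and the exponent is positive; for unlike particles it is larger and the exponent is negative. Both charges satisfy $e_k^2=(\theta-1)e_k+\theta$. So, apart from the factors $1-z_k$, the power of $|z_j|$ in the resulting bound for $w\prod_k|z_k|$ is $\Lambda(A_j)-\Lambda(A_{j-1})$, with $\Lambda(A_0)=0$.

For $j>J$ we have $e_j=-1$ and $e(A_j)\ge p_0$, so this power is at most $-(a+a'+1)/\theta$. On every branch $\theta N-2b\ge0$ and $(2b-a-a'-1)/\theta\le-1/2$. Therefore
$$w\prod_i(1-x_i)^N\,dz\le\text{const}\prod_{j\le J}r_j^{\Lambda(A_j)}\frac{dr_j}{r_j}\prod_{j>J}\frac{d|z_j|}{|z_j|^{3/2}}.\tag{17}$$

Let $H$ be smooth in $y$ and polynomial of degree at most $N$ in each $x_i$. If $H$ vanishes when $A_j$ is at the origin, with $j\le J$, then
$$|H|\le\text{const}\;r_jr_{j+1}\cdots r_J\prod_i(1-x_i)^N.\tag{18}$$
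If $H$ vanishes on every marginal set, apply (18) to the first marginal $A_j$ with $j\le J$, if there is one. Every $r_j$ in (17) then carries a positive power, so $Hw$ is integrable. In particular, (16) converges absolutely.

### A Jacobi operator

Define
$$\mathcal J=\frac\theta w\sum_k\frac1{e_k}\frac\partial{\partial z_k}\,w\,z_k(1-z_k)\frac\partial{\partial z_k}.$$
On polynomials in the $p_j$, the chain rule and $e_k^2=(\theta-1)e_k+\theta$ give
$$\mathcal J=\mathcal B_1+\delta\mathcal D-\mathcal B_2-(\delta+\theta N-2b)\mathcal E.$$
Here $\mathcal D=\sum_k\partial/\partial z_k=\sum_ll\,p_{l-1}\partial_{p_l}$ and
$$\mathcal B_r=\theta\sum_{j,l\ge1}jl\,p_{j+l+r-2}\,\partial_{p_j}\partial_{p_l}+\sum_{l\ge1}l\Big[\sum_{i=0}^{l+r-2}p_i\,p_{l+r-2-i}+(1-\theta)(l+r-2)p_{l+r-2}\Big]\partial_{p_l}.$$

These operators depend on $(m,n)$ only through $p_0$, and polynomially. Their action on $q_\nu$ can therefore be computed with $n=0$ and $m$ arbitrarily large. In that case $q_\nu$ is a multiple of $K_\nu(y)$, by the Cauchy identity [25]. Moreover $\mathcal B_2=2\mathcal C'+(1-\theta)\mathcal E$, where $\mathcal C'=\mathcal C+p_0\mathcal E$ and $\mathcal C$ is (2) in the variables $y$.

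The formula for $\mathcal B_2$ gives $[\partial_{p_1},\mathcal C']=\mathcal D$. Formula (2) gives
$$[\mathcal D,\mathcal C']=\sum_j\big(y_j\partial_{y_j}^2+\theta\,\partial_{y_j}\big)+2\theta\sum_{j\ne l}\frac{y_j}{y_j-y_l}\partial_{y_j}=\mathcal B_1.$$
Each commutator with $\mathcal C'$ multiplies the coefficient $\binom\nu\lambda$ by $p_0+\chi$, where $\chi=\chi(\nu/\lambda)$. Since $\{p_0,p_0+\delta\}=\{a,a'\}$ and $\bar c=c+a+a'-b$, we obtain
$$\mathcal Jq_\nu=-\kappa_\nu(\bar c)\,q_\nu+\sum_\lambda\binom\nu\lambda(a+\chi)(a'+\chi)\,q_\lambda.\tag{19}$$
Removing a corner has coefficient zero, so only partitions with the rank of $\nu$ occur.

### The boundary term

Let $\nu$ have rank $d$, and put
$$\phi_k=\frac1{e_k}\frac{\partial q_\nu}{\partial z_k}=\sum_ll\,z_k^{l-1}\partial_{p_l}q_\nu,\qquad R=\prod_k|z_k|^\varepsilon,\qquad 0<\varepsilon\le\tfrac14.$$
For generic values of the other variables, $Rwz_k(1-z_k)\phi_k$ is locally absolutely continuous in $z_k$ and tends to zero at both ends of the range.

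Its $z_k$-derivative is integrable over the whole domain. Indeed, like particles have exponent at least $1$, so the factors $z_k/(z_k-z_l)$ created by differentiation preserve the bound (17). The factor $R$ then gives each $r_j$ a positive power. Hence
$$\int Rw\,\mathcal Jq_\nu\,dz=-\theta\varepsilon\sum_k\int Rw\,(1-z_k)\phi_k\,dz.\tag{20}$$
As $\varepsilon\to0$, the left side tends to $\int w\,\mathcal Jq_\nu\,dz$, by (17)–(19) and dominated convergence.

For the right side, place a marginal set $A$ at the origin. If $k\notin A$, then $\phi_k=0$, because $q_\nu$ vanishes identically in the remaining variables. If $k\in A$, then $\phi_k=\sum_\lambda\binom\nu\lambda q_\lambda$. This vanishes unless $A$ is minimal, because deleting a box from $\nu$ can remove only its last corner.

By (18), a sector therefore contributes $O(\varepsilon)$ unless some $A_j$, with $j\le J$, is minimal and contains $k$. In such a sector, separate the factor $\varepsilon r_j^{\varepsilon j-1}dr_j$, which tends to a point mass $1/j$ at $r_j=0$. The rest of the integrand is dominated, uniformly in $r_j$ and $\varepsilon$, by an integrable function of the other variables. This follows from (17), and from (18) applied to the next marginal set if there is one.

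We may thus let $r_j\to0$. Then $(1-z_k)\phi_k\to\partial_{p_1}q_\nu$, and the sum over $k\in A_j$ cancels the factor $1/j$. The interaction of $A_j$ with the remaining particles changes $\delta$ into $\delta+2e(A_j)$, which is its value in the preceding configuration. Marking that configuration by primes, we find
$$\int w\,\mathcal Jq_\nu\,dz=-\theta\sigma\binom m{m'}\binom n{n'}\int w'\,\partial_{p_1}q_\nu\,dz'.\tag{21}$$

The constant $\sigma$ is the integral of the scale-invariant weight of a minimal set, with one coordinate fixed at modulus $1$. There are three cases.

* For a single particle (classes D and C), $\sigma=1$.
* For a pair, $\sigma=\int_0^\infty y^{\theta-1+\delta}(1+y)^{-2}dy$. This equals $1$ in classes A, D and C, and $\pi/2$ in classes DIII and CI.
* For a triple (classes AI and AII), the substitution $y_j=\tan^2(\alpha_j/2)$ gives
$$\sigma=\int_0^\infty\!\!\int_0^\infty\frac{|y_1-y_2|\,dy_1dy_2}{\sqrt{y_1y_2}\,(1+y_1)^2(1+y_2)^2}=\frac12\int_0^\pi\!\!\int_0^\pi|\cos\alpha_1-\cos\alpha_2|\,d\alpha_1d\alpha_2=4.$$

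Let $\delta_*$ be the product of the non-zero factors of $(a+\chi)(a'+\chi)$ at the preceding corner. Thus $\delta_*=1$ in the Wigner–Dyson classes and $\delta_*=\delta'$ otherwise. The entries of Table II satisfy
$$\frac\eta{\eta'}=\frac{\delta_*\,(m-m')!\,(n-n')!}{\theta\sigma},$$
so (21) becomes
$$\int\mathcal Jq_\nu\,d\omega_d=-\delta_*\int\partial_{p_1}q_\nu\,d\omega'.\tag{22}$$
The first configuration of a topological branch has no marginal set, and the right side is then zero.

### Induction

We prove (16) by induction on $|\nu|$. For $\nu=\emptyset$ it is trivial on a regular branch. On the topological branches it reads
$$\int_0^1(1-y)^{N/2-1}dy=\frac2N,\qquad\int_0^1\frac{(1-y)^{N-1}}{\sqrt y}\,dy=\frac{(N-1)!}{\frac12\cdot\frac32\cdots(N-\frac12)},$$
in agreement with (13).

For $\nu\ne\emptyset$, insert (19) into (22). On the right side only the partition obtained by deleting the preceding corner can survive. Every $\lambda$ therefore enters with coefficient $\binom\nu\lambda\tau'_\nu/\tau'_\lambda$. By the induction hypothesis and (4),
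$$\kappa_\nu(\bar c)\int q_\nu\,d\omega_d=\sum_\lambda\binom\nu\lambda\frac{\tau'_\nu}{\tau'_\lambda}I_\lambda=I_\nu\sum_\lambda\binom\nu\lambda(\bar c+\chi)=\kappa_\nu(\bar c)I_\nu.$$
Since $\kappa_\nu(\bar c)>0$, this proves (16).

### The sum of the series

Let $f\in\mathcal P_\mu$ have rank $d$. Apply $f(\partial)$ to (15), after multiplying by $\operatorname{Det}Z$ on the topological branch. Terms of rank below $d$ vanish by (11), and terms of rank above $d$ have $q_\nu=0$. The resulting function is analytic in $Z$, and so it vanishes on every marginal set.

By (17) and (18), its integral converges absolutely, and locally uniformly in a complex neighborhood of the ball $\|Z\|<1$. The integral is therefore analytic in $Z$. By (16), its Taylor series is the corresponding branch of (12). We arrive at our main result.

**Theorem 2.** *In each of the seven non-chiral classes, let $N\ge2$, let $Z\in V$ with $\|Z\|<1$, and let $f\in\mathcal P_\mu$ have rank $d\ge1$. Then*
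$$\langle f(W)\rangle=\frac1{\tau_\mu}\int f(\partial)\,\Pi\;d\omega_d^{\rm reg}-\frac Q{\tau_\mu}\int f(\partial)\big[\operatorname{Det}Z\;\Pi\big]\,d\omega_d^{\rm top}.\tag{23}$$
*The integrals converge absolutely. The second is present only in classes D and DIII. In the Wigner–Dyson classes the average is zero for odd $d$.*

The integrands are elementary, and the number of integrations is small. In classes D and C, rank 2 first occurs in degree 4 and rank 3 in degree 9. Polynomials of degree at most 3 thus need single integrals, and the first four moments of $G$ need at most triple integrals. In classes DIII and CI, rank 2 first occurs in degree 6, so $\operatorname{var}G$ and $\langle P\rangle$ need at most double integrals.

In class AI with $d=2$, the substitutions $\lambda_j=y_j/(1-y_j)$ and $\lambda=-x/(1-x)$ turn (14) into the measure of Verbaarschot, Weidenmüller and Zirnbauer [9].

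## IV. The topological term

With ideal contacts, low moments of the conductance do not depend on $Q$ [17]. Theorem 2 determines how much of this survives in the presence of barriers.

Suppose exactly $N_0$ channels are ideal. Then $\operatorname{Det}$ vanishes to order $N_0$ at $Z$, so the second term of (23) is zero for $|\mu|<N_0$.

This bound is sharp. Take $Z$ diagonal. If $N_0\ge1$, let $f$ be $\operatorname{Det}$ of the block of $W$ on the ideal channels. It has type $1^{N_0}$ and rank 1, and $f(\partial)[\operatorname{Det}Z\,\Pi]$ is a non-zero constant times $\Pi>0$. If $N_0=0$, let $f$ be the coordinate along $\rho_1$. Then $\partial_{\rho_1}[\operatorname{Det}Z\,\Pi]$ is non-zero and has constant sign in $y$. In both cases the second term of (23) is non-zero.

**Corollary 1.** *In classes D and DIII with exactly $N_0$ ideal channels, the lowest degree of a polynomial in $S$ whose average depends on $Q$ is $\max(N_0,1)$.*

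As an example, consider the zero-bias electrical conductance $G_A$ of a class D cavity with a grounded superconductor. There are $M=N/2$ electron modes, and mode $j$ contributes a $2\times2$ block $\sqrt{\gamma_j}\,1_2$ to $Z$. In units of $e^2/h$, we have $G_A=M-\sum_{j,l}\det S^{jl}$, where the $S^{jl}$ are the $2\times2$ blocks of $S$ [1,17].

The terms $j\ne l$ average to zero, since conjugation by a reflection in mode $j$ reverses their sign. Hence
$$\langle G_A\rangle=\sum_j\Big[\Gamma_j+\Gamma_j\sqrt{\gamma_j}\,\langle\operatorname{tr}W^{jj}\rangle-\Gamma_j^2\langle\det W^{jj}\rangle\Big].$$
The two polynomials have types $(1)$ and $(1,1)$, both of rank 1, with $\tau=1$ and $\tau=-1/2$.

Write a variable block $A$ of $Z$ as the map $\zeta\mapsto\xi\zeta+\xi'\bar\zeta$ of the complex plane. Then $\det A=|\xi|^2-|\xi'|^2$, and the block contributes to $\Pi$ the factor
$$\Pi_j=\big[1-2y(|\xi|^2+|\xi'|^2)+y^2(\det A)^2\big]^{-1/2}.$$
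For $\sqrt{\gamma_j}\operatorname{tr}W^{jj}$ the operator $f(\partial)/\tau$ is $\gamma_j\partial/\partial\gamma_j$. For $\det W^{jj}$ it is $-\frac12\mathcal L$, where $\mathcal L=\partial_\xi\partial_{\bar\xi}-\partial_{\xi'}\partial_{\bar\xi'}$. At $\xi=\sqrt{\gamma_j}$, $\xi'=0$, differentiation gives
$$\mathcal L\Pi_j=0,\qquad\mathcal L(\Pi_j\det A)=\frac{2}{(1-y\gamma_j)^{2}}.$$
Therefore
$$\langle G_A\rangle=\sum_j\Big[\Gamma_j+w_j\Big(\gamma_j-Q\prod_{l\ne j}\gamma_l\Big)\Big],\qquad w_j=\int_0^1\frac{\Gamma_j}{1-y\gamma_j}\,\frac{(1-y)^{M-1}\,dy}{\prod_l(1-y\gamma_l)}.\tag{24}$$

The weights $w_j$ add up to $1$, because their integrands add up to $-\frac d{dy}\prod_l\frac{1-y}{1-y\gamma_l}$. For equal barriers,
$$\langle G_A\rangle=M\Gamma+\gamma-Q\gamma^{M-1}.$$
The second term is the weak antilocalization peak known at large $M$ [26]. The third is invisible at every order in $1/M$. Formula (24) also returns the quantized values $G_A=1-Q$ for $M=1$, and $G_A=2$ for $M=2$, $Q=-1$.

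## V. Average conductance to all orders

We return to two leads and take $Z$ diagonal, with arbitrary barriers in both. Let $g_1(z)$ and $g_2(z)$ be the diagonal matrices with entries $\Gamma_i/(1-z\gamma_i)$, for $i$ in the first and second lead. We abbreviate
$$d\Omega_d=d\omega_d^{\rm reg}-Q\operatorname{Det}Z\,d\omega_d^{\rm top},$$
each term being integrated over its own particles.

By (1), $G=\frac12\sum\Gamma_i\Gamma_j\operatorname{tr}W_{(ij)}W_{(ij)}^\dagger$, with $i$ in the first lead and $j$ in the second. Each term is a coefficient of $\operatorname{tr}DWDW^\dagger$ in the entries of a positive diagonal matrix $D$. It thus has the type of $\operatorname{tr}WW^\dagger$.

The operator $\Delta_{ij}$ in (7) is of first order and annihilates $\operatorname{Det}Z$. Theorem 2 then gives, in all seven classes,
$$\langle G\rangle=\frac\theta\tau\int\Pi\sum_ke_kz_k\operatorname{tr}g_1(z_k)\operatorname{tr}g_2(z_k)\,d\Omega_d.\tag{25}$$
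Here $(d,\tau)=(1,b)$ in the superconducting classes and $(d,\tau)=(2,1)$ in the Wigner–Dyson classes.

In classes D and C this is a single integral:
$$\langle G\rangle_{\rm D}=\frac12\int_0^1\frac{(1-y)^{N/2-1}(1-Qy\operatorname{Det}Z)}{\sqrt{\det(1-y\gamma)}}\operatorname{tr}g_1(y)\operatorname{tr}g_2(y)\,dy,\tag{26}$$
$$\langle G\rangle_{\rm C}=\int_{-\infty}^0\frac{\det(1-x\gamma)}{(1-x)^{N+1}}\operatorname{tr}g_1(x)\operatorname{tr}g_2(x)\,dx.\tag{27}$$
The last expression is a polynomial in the $\gamma_i$, so in class C the perturbation series for $\langle G\rangle$ terminates.

As a check, take class D with $N_1=N_2=1$ and $Z=\sqrt\gamma\,1_2$. For $Q=1$, $S$ is a rotation whose angle follows the scalar Poisson kernel, so $\langle G\rangle=\Gamma/2$. For $Q=-1$ we have $S=-U$, so $\langle G\rangle=1/2$ whatever the barrier. Both values follow from (26).

In class A with an ideal second lead and $N\ge3$, expanding (25) with the help of (16) gives
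$$\langle G\rangle=\frac{N_1N_2}N-\frac{N_2^2\operatorname{tr}\gamma}{N^2-1}+\frac{N_2^2\big[2\operatorname{tr}\gamma^2-N(\operatorname{tr}\gamma)^2\big]}{(N^2-1)(N^2-4)}+O(\gamma^3),$$
which is the second-order result of Ref. [11].

## VI. Variance, shot-noise and higher moments to all orders

We now restrict to classes A, D and C, keeping $Z$ diagonal. Here left and right multiplication separately preserve types. So $K_\mu(T)$, as a polynomial in $W$, has the single type $\hat\mu$.

The corresponding operator differentiates only along the transmission block. Adding $\Gamma^{1/2}\xi\,\Gamma^{1/2}$ to that block of $Z$ leaves $\operatorname{Det}Z$ unchanged. By a Schur complement, it multiplies $\Pi$ by
$$\prod_k\det\big(1-z_k\,g_1(z_k)\,\xi\,g_2(z_k)\,\xi^\dagger\big)^{-e_k}.\tag{28}$$

For $f(\xi)=K_\mu(\xi\xi^\dagger)$ and Hermitian $A$, $B$, we have
$$f(\partial_\xi)K_\nu(A\xi B\xi^\dagger)\big|_{\xi=0}=\delta_{\mu\nu}\frac{(c)_\mu}{K_\mu(1^N)}K_\mu(A)K_\mu(B).\tag{29}$$
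The Kronecker delta expresses the orthogonality of types. The dependence on $A$ and $B$ follows from the mean value property, on averaging over left and right rotations of $\xi$. The constant is fixed by comparing (16) and (23) at $Z=0$ with the ideal value $\langle K_\mu(T)\rangle_0=K_\mu(1^{N_1})K_\mu(1^{N_2})/K_\mu(1^N)$.

In second degree,
$$K_{(2)}(T)=\frac{\theta G^2+\operatorname{tr}T^2}{2(1+\theta)},\qquad K_{(1,1)}(T)=\frac{G^2-\operatorname{tr}T^2}{2(1+\theta)}.$$
The quartic part of (28) is $\frac12(\sum_ke_k\operatorname{tr}X_k)^2+\frac12\sum_ke_k\operatorname{tr}X_k^2$, with $X_k=z_kg_1(z_k)\xi g_2(z_k)\xi^\dagger$. Products of two different traces follow from (29) by polarization in $A$ and in $B$. This is legitimate because an invariant bilinear form in Hermitian $A,A'$ is a combination of $\operatorname{tr}A\operatorname{tr}A'$ and $\operatorname{tr}AA'$, and hence symmetric.

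Define
$$M_\alpha(z,z')=zz'\prod_{l=1,2}\Big[\operatorname{tr}g_l(z)\operatorname{tr}g_l(z')+\alpha\operatorname{tr}\big(g_l(z)g_l(z')\big)\Big].$$
For $\alpha=1/\theta$ and $\alpha=-1$, Theorem 2 gives
$$m_\alpha:=\langle G^2+\alpha\operatorname{tr}T^2\rangle=\frac{\theta^2}\tau\int\Pi\Big[\sum_{k,l}e_ke_lM_\alpha(z_k,z_l)+\theta\alpha\sum_ke_kM_\alpha(z_k,z_k)\Big]d\Omega_d,\tag{30}$$
with the following values of $(d,\tau)$, read off from (5):

| | A | D | C |
|---|---|---|---|
| $\alpha=1/\theta$ | $(2,\,1)$ | $(1,\,3/4)$ | $(2,\,-1)$ |
| $\alpha=-1$ | $(2,\,1)$ | $(2,\,-1/4)$ | $(1,\,-6)$ |

The exact variance and average shot-noise, for arbitrary barriers in both leads, are then
$$\operatorname{var}G=\frac{\theta m_{1/\theta}+m_{-1}}{1+\theta}-\langle G\rangle^2,\qquad\langle P\rangle=\langle G\rangle-\frac{\theta\,(m_{1/\theta}-m_{-1})}{1+\theta}.\tag{31}$$

If the barrier is uniform within each lead, then $g_1$ and $g_2$ are scalars, and (15) expands (28) in the $K_\nu(\xi\xi^\dagger)$. Equation (29) now gives every moment.

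**Corollary 2.** *In classes A, D and C, let the two leads have uniform tunneling probabilities $\Gamma_L=1-\gamma_L>0$ and $\Gamma_R=1-\gamma_R>0$. For $1\le\ell(\mu)\le\min(N_1,N_2)$,*
$$\frac{\langle K_\mu(T)\rangle}{\langle K_\mu(T)\rangle_0}=\frac{(c)_\mu}{\tau_{\hat\mu}}\int\Pi\;q_\mu\big(\psi(z)\big)\,d\Omega_{d(\hat\mu)},\qquad\psi(z)=\frac{\Gamma_L\Gamma_R\,z}{(1-z\gamma_L)(1-z\gamma_R)},\tag{32}$$
*where $q_\mu$ is evaluated at the positions $\psi(z_k)$.*

Finally, take class A with $\gamma_L=\gamma_R=\gamma\in(0,1)$, and a hook $\mu=(i+1,1^j)$ with $j<\min(N_1,N_2)$. On the basis of their semiclassical series, Oliveira, Bento and Novaes [15] conjectured that the Schur moment $\langle s_\mu(T)\rangle$ is a polynomial in $\gamma$ containing only the powers $0,\dots,|\mu|$ and $N-j,\dots,N+i$. The average conductance was treated in Ref. [16]. We prove the statement for the RMT average.

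There is one particle of each kind, with $q_\mu=|\mu|\,i!\,j!\,(y-x)y^i(-x)^j$ and $\tau_{\hat\mu}=(i!\,j!)^2$. The map $z\mapsto(1-z)/(1-\gamma z)$ sends $y$ to $Y\in[0,1]$ and $x$ to $X\in[1,1/\gamma)$. It preserves $dx\,dy/(y-x)^2$ and turns $\psi$ into $\Psi(Y)=(1-Y)(1-\gamma Y)$.

Put $F=(Y/X)^N\Psi(Y)^i(-\Psi(X))^j$. Direct differentiation gives
$$\partial_Y\frac{\Psi(Y)F}{Y-X}+\partial_X\frac{\Psi(X)F}{Y-X}=F\Big[|\mu|\frac{\Psi(Y)-\Psi(X)}{(Y-X)^2}+\gamma(N+i-j)-\frac N{XY}\Big].$$
Both derivatives on the left are integrable and have vanishing boundary terms. So (32) becomes
$$\frac{\langle s_\mu(T)\rangle}{\langle s_\mu(T)\rangle_0}=\frac{(N)_\mu}{i!\,j!}\int_0^1dY\int_1^{1/\gamma}dX\;F\Big[\frac N{XY}-\gamma(N+i-j)\Big].\tag{33}$$

Each term factorizes. The $Y$ integrals are polynomials of degree $i$ in $\gamma$. No logarithm arises from the $X$ integrals, because $N\ge2j+2$. Together with the explicit factor $\gamma$, they contain only the powers $0,\dots,j+1$ and $N-j,\dots,N$. Multiplying gives the conjectured form.

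## VII. Conclusion

We have extended the perturbation theory of Ref. [11], from class A with one non-ideal lead, to all ten symmetry classes with arbitrary symmetry-preserving barriers. In the seven non-chiral classes, the generalized Selberg integral (16) sums the series for every polynomial observable. The resulting formulas hold for any $N\ge2$ and any non-zero transparencies. In classes D and DIII, the whole dependence on the topological invariant is carried by the second term of (23).

In the chiral classes we have the convergent series (12), but have not summed it. Our results also concern moments at a single energy; we have not derived distributions or correlations at finite bias.
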